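# A SHORT PROOF OF THE CONDITION NUMBER COMPARISON FOR TWO-BLOCK ROW PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real nonsingular matrix split into two block rows, Bramley and Sameh showed that the symmetrized Kaczmarz system is at least as well conditioned as the Cimmino system, which is at least as well conditioned as the normal equations. They also found the exact ratio of the first two condition numbers. A short, self-contained proof of this theorem is given, using one symmetric matrix and one pair of vectors. It needs no CS decomposition, orthonormal bases, or theory of canonical angles. Blocks of unequal size and mutually orthogonal blocks are covered without separate cases.

**Key Words.** row projection methods, condition numbers, orthogonal projectors, Kaczmarz, Cimmino

## 1. Introduction.

A nonsymmetric system $Ax=b$ can be prepared for the conjugate gradient method in several ways, and it is natural to ask which gives the best conditioned matrix. Let $A\in\Re^{N\times N}$ be nonsingular and split it into $m=2$ nonempty block rows of any sizes,

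$$A^T=[A_1,A_2].$$

Let $P_i$ be the orthogonal projector onto $L_i=\operatorname{range}(A_i)$. The normal equations (CGNE), the block Cimmino method (CIMM), and the symmetrized block Kaczmarz method with relaxation parameter 1 (KACZ) have the respective system matrices

$$A^TA,\qquad P_1+P_2,\qquad I-Q,\quad\text{where }Q=(I-P_1)(I-P_2)(I-P_1).$$

R. Bramley and A. Sameh [6] single out the connection between row projection methods and CGNE as the most important point of their paper. Their Theorem 4.2, which compares the condition numbers of these three matrices, is its rigorous form and is the theorem proved here.

Earlier approaches to that theorem or its parts fall into three groups: *canonical forms*, *block matrix arguments*, and *projector identities*. The proof in [6] belongs to the first. It takes both blocks to have $N/2$ rows, obtains the full CIMM and KACZ spectra from the CS decomposition, and then estimates two Rayleigh quotients of $A^TA$.

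The second group views CIMM and KACZ as block Jacobi and block SSOR for $AA^T$, following T. Elfving [8]. The comparison of CIMM with CGNE then follows from the optimality of block Jacobi scaling for two blocks. That result is due to S. Eisenstat, J. Lewis, and M. Schultz [7], and extends work of G. Forsythe and E. Straus [9].

The third group relates the sum of two projectors to their product. P. Bjørstad and J. Mandel [5] and S. Reich and R. Zalas [12] do this for the whole spectrum, and J. Kim and Y. Kim [10] derive its endpoints from norm formulas. The latter approach also brings in the angle between $L_1^\perp$ and $L_2^\perp$. H. Bauschke, A. Khan, and W. Moursi [3] recently gave a short proof of the duality theorem that identifies it with the angle between $L_1$ and $L_2$.

This paper replaces those tools with one elementary estimate for the matrix $P_1+P_2-I$, which yields the extreme eigenvalues of both CIMM and KACZ. Section 2 contains the whole proof and uses no result from the references. Section 3 credits the ingredients and compares the proof with the alternatives.

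## 2. The Two Block Case.

Throughout, $\|\cdot\|$ is the two-norm and $\kappa(M)=\|M\|\,\|M^{-1}\|$. The cosine of the smallest angle between $L_1$ and $L_2$, written $c_1$ in [6], is by definition

$$c=\max\{x^Ty:\ x\in L_1,\ y\in L_2,\ \|x\|=\|y\|=1\}. \tag{1}$$

Fix unit vectors $u\in L_1$ and $v\in L_2$ with $u^Tv=c$. Since $A$ is nonsingular, $\Re^N$ is the direct sum of $L_1$ and $L_2$. In particular $u$ and $v$ are linearly independent, and $0\le c<1$. Set

$$E=P_1+P_2-I.$$

The idea is that $E$ maps each of the two subspaces into the other while multiplying lengths by at most $c$.

**FACT 2.1.** *$\|E\|\le c$, $\;Eu=cv$, and $Ev=cu$.*

*Proof.* If $x\in L_1$ then $Ex=P_2x\in L_2$, and (1) gives $\|Ex\|^2=x^TP_2x\le c\|x\|\,\|Ex\|$. Hence $\|Ex\|\le c\|x\|$. Likewise, if $y\in L_2$ then $Ey=P_1y\in L_1$ and $\|Ey\|\le c\|y\|$.

Write an eigenvector of $E$ with eigenvalue $\lambda$ as $x+y$, where $x\in L_1$ and $y\in L_2$. Comparing components in the direct sum gives $\lambda x=Ey$ and $\lambda y=Ex$, so

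$$|\lambda|\,(\|x\|+\|y\|)\le c\,(\|y\|+\|x\|).$$

Thus $|\lambda|\le c$, and $\|E\|\le c$ because $E$ is symmetric.

Finally $v^TEu=v^TP_2u=c$, so $\|Eu-cv\|^2=\|Eu\|^2-c^2\le0$. This gives $Eu=cv$, and $Ev=cu$ follows in the same way. $\square$

**THEOREM 2.2 (Bramley and Sameh).** *For a real nonsingular matrix $A$ split into two nonempty block rows,*

$$\kappa(A^TA)\ \ge\ \kappa(P_1+P_2)=\frac{1+c}{1-c}\ \ge\ \frac1{1-c^2}=\kappa(I-Q).$$

*In particular, $\kappa(P_1+P_2)=(1+c)^2\,\kappa(I-Q)$.*

*Proof.* **CIMM.** By Fact 2.1 the eigenvalues of the symmetric matrix $P_1+P_2=I+E$ lie in $[1-c,1+c]$, and $u\pm v$ are eigenvectors for $1\pm c$. Hence $\kappa(P_1+P_2)=(1+c)/(1-c)$.

**KACZ.** For $\{i,j\}=\{1,2\}$ we have $E=P_i-(I-P_j)$, so $E(I-P_i)=-(I-P_j)(I-P_i)$. Using this twice gives

$$Q=E^2(I-P_1). \tag{2}$$

By its definition $Q$ is symmetric positive semidefinite, so (2) places its eigenvalues in $[0,c^2]$. Both endpoints occur: $Qu=0$, and the nonzero vector $w=(I-P_1)v=v-cu$ satisfies $Qw=E^2w=c^2w$. Hence $\kappa(I-Q)=1/(1-c^2)$, and the ratio of the two condition numbers is $(1+c)^2\ge1$.

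**CGNE.** Write $u=A_1p$ and $v=A_2q$. The vectors $z_\pm=\begin{bmatrix}p\\ \pm q\end{bmatrix}$ have equal length and satisfy $A^Tz_\pm=u\pm v$. Therefore

$$\|u+v\|\le\|A\|\,\|z_+\|=\|A\|\,\|z_-\|\le\kappa(A)\,\|u-v\|.$$

Since $\|u\pm v\|^2=2(1\pm c)$, squaring gives $\kappa(A^TA)=\kappa(A)^2\ge(1+c)/(1-c)$. $\square$

## 3. Comparison with Other Approaches.

**3.1. Sources of the Ingredients.** The matrix $E$, the way it interchanges two projectors, and identities like (2) are standard in the theory of pairs of projections; see, e.g., [2]. Splitting an eigenvector into two components is the usual device for 2-cyclic matrices, and a related calculation appears in [12, Lemma 3.7]. The relations $P_2u=cv$ and $P_1v=cu$ go back to S. Afriat [1], and the vectors $u\pm v$ are already used in [6].

The CGNE step is the classical sign change argument from optimal scaling [7, 9]. Its conclusion is a form of Wielandt's inequality [11], and no novelty is claimed for it.

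The simplification lies in the CIMM and KACZ steps. The norm of $E$ is bounded directly from the splitting of $\Re^N$ into $L_1$ and $L_2$, and this one bound serves for both methods.

**3.2. Steps That Are Removed.** The proof in [6] rests on the CS decomposition, which is quoted there without proof and only for subspaces of equal dimension. Section 2 needs neither that decomposition nor a reduction to equal block sizes.

The shortest alternative we know can be assembled from the second group of results. Choose matrices $Q_i$ whose columns are orthonormal bases of $L_i$, and put

$$B=Q_1^TQ_2,\qquad W=[Q_1,Q_2],\qquad S=[Q_1,(I-P_1)Q_2].$$

One checks that $P_1+P_2=WW^T$ and $I-Q=SS^T$, and passes to

$$W^TW=\begin{bmatrix}I&B\\B^T&I\end{bmatrix},\qquad S^TS=\begin{bmatrix}I&0\\0&I-B^TB\end{bmatrix}.$$

One then expresses both spectra through the singular values of the possibly rectangular matrix $B$, identifies the largest singular value with $c$ as in [4], and finishes with [7] or the sign change. Section 2 keeps only the sign change. Fact 2.1 and (2) replace the bases, both factorizations, the transfer of spectra, and the singular value analysis.

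A proof without bases can also be assembled from the third group. As in [10, Theorem 2.5], apply the formulas $\|P_1+P_2\|=1+\|P_1P_2\|$ and $\|P_1P_2\|=c$, together with their counterparts for $I-P_1$ and $I-P_2$. Then use angle duality [3] to equate the two cosines. This takes three auxiliary results, each with its own proof. In Section 2 none is an input, and for complementary subspaces duality comes out as a consequence, since $\|(I-P_2)(I-P_1)\|^2=\|Q\|=c^2$.

## 4. Discussion and Summary.

Both inequalities in Theorem 2.2 are sharp. The first is an equality when each $A_i$ has orthonormal columns, for then $A^TA=P_1+P_2$. The second is an equality exactly when $c=0$.

The argument is specific to two block rows, as is the theorem. It locates only the extreme eigenvalues, so the CS decomposition remains useful for studying clustering inside the spectrum. For the condition numbers, it is enough to know that $P_1+P_2-I$ has norm at most $c$ and sends $u$ to $cv$ and $v$ to $cu$.

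## REFERENCES

[1] S. Afriat, Orthogonal and oblique projectors and the characteristics of pairs of vector spaces, *Proc. Cambridge Philos. Soc.*, 800-816, 53(1957).

[2] J. Avron, R. Seiler, B. Simon, The index of a pair of projections, *J. Funct. Anal.*, 220-237, 120(1994).

[3] H. Bauschke, A. Khan, W. Moursi, A short proof of Friedrichs angle duality, arXiv:2612.05052, (2026).

[4] Å. Björck, G. Golub, Numerical methods for computing angles between linear subspaces, *Math. Comp.*, 579-594, 27(1973).

[5] P. Bjørstad, J. Mandel, On the spectra of sums of orthogonal projections with applications to parallel computing, *BIT*, 76-88, 31(1991).

[6] R. Bramley, A. Sameh, Row projection methods for large nonsymmetric linear systems, *SIAM J. Sci. Stat. Comput.*, 168-193, 13(1992).

[7] S. Eisenstat, J. Lewis, M. Schultz, Optimal block diagonal scaling of block 2-cyclic matrices, *Lin. Alg. Appl.*, 181-186, 44(1982).

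[8] T. Elfving, Block-iterative methods for consistent and inconsistent linear equations, *Numer. Math.*, 1-12, 35(1980).

[9] G. Forsythe, E. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.*, 340-345, 6(1955).

[10] J. Kim, Y. Kim, Jordan plane and numerical range of operators involving two projections, arXiv:1811.10518, (2018).

[11] M. Lin, G. Sinnamon, The generalized Wielandt inequality in inner product spaces, arXiv:1201.6294, (2012).

[12] S. Reich, R. Zalas, Comparing the methods of alternating and simultaneous projections for two subspaces, arXiv:2306.12219, (2023).
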